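# Tight Budget Thresholds for Fixed-Dimensional Gaussian Range and Mean Estimation under Personalized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Ge (2026) estimate a univariate Gaussian mean under *personalized differential privacy* (PDP) by finding a range for the data and clipping to it. We determine which budget vectors can pay for a range, and which can pay for the mean, under pure PDP in every fixed dimension $d$. The budgets are arbitrary but independent of the values.

Suppose that the mean has norm at most $\kappa$ and the standard deviations lie in $[1,\kappa]$. Let $T_j$ be the total budget without the $j$ largest entries. As $\kappa\to\infty$, and up to factors $1+o(1)$, constant-factor range estimation is possible exactly when
$$T_j\ge\lfloor (d+1-j)^2/4\rfloor\ln\kappa\quad(0\le j<d),\qquad T_d\ge\ln\ln\kappa .$$
For mean estimation to a sufficiently small Mahalanobis error, given the usual $\kappa$-free accuracy condition, the coefficient of $\ln\kappa$ becomes $d-j$. The thresholds are the same under bounded and unbounded PDP, and for each task one mechanism attains them under both definitions. The two tasks therefore have the same thresholds precisely when $d\le2$. We make no claim of computational efficiency.

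## 1 Introduction

A private estimator of a Gaussian mean must locate the distribution before averaging becomes useful. Under pure differential privacy (Dwork et al., 2006), the cost of locating it grows with the prior uncertainty about its mean and variance (Karwa and Vadhan, 2018).

In *personalized differential privacy* (Jorgensen et al., 2015), this cost is shared among users with different budgets $\varepsilon_i$. There are two definitions.

- **Bounded PDP.** The budgets are public, and a neighbor changes one value.
- **Unbounded PDP.** A neighbor adds or deletes a record, so the budgets are protected too.

Sort the budgets as $\varepsilon_1\ge\dots\ge\varepsilon_n$, and write
$$T_j=\sum_{i>j}\varepsilon_i,\qquad \alpha^*=\max_{0\le j\le n}\frac1{T_j+\sqrt j}.$$
Dong and Ge (2026) identify $\sigma\alpha^*$ as the optimal error for $\mathcal N(\mu,\sigma^2)$, up to logarithms. Their estimators find a range and then average the clipped data. They assume budgets at most $1$, together with $n=\tilde\Omega(1/\varepsilon_n)$ in the bounded setting and $n=\tilde\Omega(\varepsilon_n^{-3/2})$ in the unbounded setting.

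We ask how far these assumptions can be weakened, and how far the strategy of finding a range first remains optimal. We work in fixed dimension $d$, under pure PDP, with budgets fixed before the values are drawn. The Gaussian belongs to
$$\Theta_\kappa=\{(\mu,\Sigma):\ \|\mu\|\le\kappa,\ I\preceq\Sigma\preceq\kappa^2I\},\qquad\kappa\ge3 .$$
The thresholds are
$$\ell_j^{\rm range}=\Big\lfloor\frac{(d+1-j)^2}4\Big\rfloor\ln\kappa,\qquad \ell_j^{\rm mean}=(d-j)\ln\kappa\qquad(0\le j<d),$$
and $\ell_d^{\rm range}=\ell_d^{\rm mean}=\ln\ln\kappa$.

**Range estimation.** A range is an ellipsoid that matches the position and shape of the Gaussian within a constant factor.

*Lower bound.* There is one obstruction for each number of leading users, from $0$ to $d$.

**Theorem 1** (Informal, see Theorem 5). *Under either definition of PDP, range estimation on $\Theta_\kappa$ requires $T_j\ge\ell_j^{\rm range}-O(1)$ for every $0\le j\le d$.*

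*Upper bound.* To first order there are no other obstructions.

**Theorem 2** (Informal, see Theorem 6). *For fixed $\tau>0$ and fixed confidence, one mechanism satisfies both definitions and finds a range whenever $T_j\ge(1+\tau)\ell_j^{\rm range}$ for all $0\le j\le d$ and $T_d$ exceeds a constant.*

**Mean estimation.** Error is measured in the Mahalanobis norm of the unknown covariance. For $d=1$ it is $|\hat\mu-\mu|/\sigma$.

*Lower bound.* The obstructions have the same form, with different coefficients.

**Theorem 3** (Informal, see Theorem 7). *Under either definition, error below a constant $\alpha_d>0$ on $\Theta_\kappa$ requires $T_j\ge\ell_j^{\rm mean}-O(1)$ for every $0\le j\le d$.*

*Upper bound.* Just above these thresholds, the error no longer depends on $\kappa$.

**Theorem 4** (Informal, see Theorem 8). *For fixed $\tau>0$, fixed confidence and a target $\alpha\le1$, one mechanism satisfies both definitions and has error at most $\alpha$ whenever $T_j\ge(1+\tau)\ell_j^{\rm mean}$ for all $0\le j\le d$ and $\alpha$ exceeds a constant multiple of $\alpha^*$.*

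These results have three consequences.

First, for $d=1$ the conditions on the range are $T_0\ge\ln\kappa$ and $T_1\ge\ln\ln\kappa$, to first order. The smallest budget plays no separate role. The sample-size conditions stated in the upper-bound theorems of Dong and Ge do not involve $\mu$ or $\sigma$. A logarithm of the radius appears in the proof of their range lemma, and such a term has to be restored to the statements.

Second, the total budget does not decide feasibility. The inequalities $T_j\ge\ell_j^{\rm mean}$ for $j<d$ are together equivalent to
$$\sum_i\min\{\varepsilon_i,\ln\kappa\}\ge d\ln\kappa ,$$
because the left side equals $\min_j(j\ln\kappa+T_j)$. For example, fix a small error and let $\kappa$ be large. Then $d$ users of budget $1.1\ln\kappa$ and $\lceil1.1\ln\ln\kappa\rceil$ users of budget $1$ suffice. In contrast, $d-1$ users with arbitrarily large budgets and $\lceil0.9\ln\kappa\rceil$ users of budget $1$ do not.

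Third, the two lists of thresholds agree exactly when $d\le2$. For $d\ge3$ there are budget vectors with which the mean can be estimated at the optimal rate although no useful clipping region can be released (Corollary 9).

### 1.1 Related Work

Chaudhuri, Miagkov and Courtade (2025) found the optimal rate for bounded data under bounded PDP, and our final stage uses truncated weights of their kind. Chaudhuri and Courtade (2025) develop the add/remove definition. Cyffers and Ziani (2026) compare personalized weights with a single threshold.

For a uniform budget, Karwa and Vadhan (2018) treat the range in one dimension. Bun et al. (2019) and Hopkins et al. (2023) learn multivariate Gaussians, the latter with a range term $\tilde O(d^2\log\kappa/\varepsilon)$. Brown et al. (2021) showed that the mean can be cheaper than the covariance in high dimension, and Hopkins et al. note a pure-DP version. These works control the dependence on $d$ in lower-order terms, which we do not attempt. Our contribution is the leading constants and the treatment of every budget vector.

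The closest work with unequal budgets concerns public samples. Bie et al. (2022) show that $d+1$ public samples remove the range dependence. Ben-David et al. (2023) show that $d-1$ do not. Those results have two levels of privacy and ask whether the dependence on $\kappa$ disappears.

Our lower bounds combine packing (Hardt and Talwar, 2010) with averaging over nearly degenerate Gaussians, as Ben-David et al. do. The upper bounds use the exponential mechanism (McSherry and Talwar, 2007) and Tukey depth (Liu et al., 2021; Brown et al., 2021). Discounting points that lie in a smaller subspace comes from Singhal and Steinke (2021). Weighting by inverse volume recalls the minimum volume ellipsoid (Rousseeuw, 1985). Lemma 6 uses the exchange argument for barycentric spanners (Awerbuch and Kleinberg, 2008).

## 2 Overview of techniques

### 2.1 Range Estimation

**Lower bound.** Ignoring all but the first $j$ users changes probabilities by at most $e^{T_j}$. We place the Gaussian near a random $k$-dimensional affine subspace. After $j$ samples, $(d-k)(k+1-j)$ of its parameters remain unknown, and each must be guessed to precision $1/\kappa$. After $d$ samples, only the thickness remains unknown, with about $\ln\kappa$ possibilities.

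**Coverage.** We score an ellipsoid by the budget it covers. To penalize oversized ellipsoids, we discard the records in the least favorable thin slab. This alone would lose the $d$ largest budgets, since any $d$ points lie in a slab. We therefore restore a set of at most $d$ records, provided that they span as much volume as typical samples would.

**One mechanism for both definitions.** Coverage is monotone, which avoids the usual factor two under add/remove neighbors. For replacement we cap the score and add a failure outcome. The normalizing constant then varies slowly on every dataset.

### 2.2 Mean Estimation

The lower bound uses the same subspaces, but an estimator now has to find just one new point on the subspace. This takes $d-j$ parameters. For the upper bound we maximize over the covariance instead of integrating over it, so we never pay for releasing it. A weighted depth score supplies the final accuracy within the same draw.

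## 3 Preliminaries

### 3.1 Notations

A dataset $D$ is a finite collection of records $u=(x_u,\varepsilon_u)\in\mathbb R^d\times(0,\infty)$. We write $D[X]$ for the records with values in $X$, and $\varepsilon(J)$ for the total budget of $J$. Set $\varepsilon_i=0$ for $i>n$, and put $S=T_0$ and $T=T_d$. In accuracy statements the budgets are fixed and the values are i.i.d. Gaussian.

For $\theta=(\mu,\Sigma)$, let $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the square roots of the eigenvalues of $\Sigma$. For $K\ge1$, define
$$N_K(\theta)=\{(\mu',\Sigma'):\ \|\mu'-\mu\|_\Sigma\le K,\ K^{-2}\Sigma\preceq\Sigma'\preceq K^2\Sigma\}.$$
A *$K$-range* for $\theta$ is an element of $N_K(\theta)$.

Positive constants $c,C$ may change between occurrences. They never depend on $\kappa$, $\alpha$, $n$ or the budgets.

### 3.2 Personalized Differential Privacy

A mechanism $\mathcal M$ is PDP if $\Pr(\mathcal M(D)\in O)\le e^{\varepsilon_u}\Pr(\mathcal M(D')\in O)$ for all measurable $O$ and all neighbors $D,D'$ that differ in record $u$. Bounded neighbors differ in the value $x_u$. Unbounded neighbors differ in the presence of $u$.

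### 3.3 Probabilistic Tools

**Lemma 1.** *For fixed $w\in[0,\infty)^n$ and i.i.d. $x_i\sim\mathcal P$ in $\mathbb R^d$,*
$$\mathbb E\sup_{X\text{ halfspace}}\Big|\sum_iw_i\big(\mathbf 1[x_i\in X]-\mathcal P(X)\big)\Big|\le C_d\|w\|_2 .$$

This is the standard symmetrization and chaining bound, with the VC covering estimate applied to the measure of masses $w_i^2/\|w\|_2^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

The measure $d\pi=(\det\Sigma)^{-(d+2)/2}d\mu\,d\Sigma$ is invariant under invertible affine maps of $\mathbb R^d$.

**Lemma 2.** *Let $1\le r\le d$. There is a family of at most $C\kappa^{\lfloor r^2/4\rfloor}(\ln\kappa)^r$ matrices such that every $I_r\preceq\Sigma\preceq4\kappa^2I_r$ satisfies $\Sigma'/4\preceq\Sigma\preceq4\Sigma'$ for some member $\Sigma'$. Also, $\pi(\Theta_{2\kappa})\le C\kappa^{\lfloor(d+1)^2/4\rfloor}(\ln\kappa)^d$.*

*Proof.* The measure $d\nu_r=(\det\Sigma)^{-(r+1)/2}d\Sigma$ on positive definite $r\times r$ matrices is invariant under congruence. By the eigenvalue Jacobian (Muirhead, 1982, Theorem 3.2.17), its image on $\lambda_1>\dots>\lambda_r$ is proportional to
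$$\prod_{i<k}\Big(\frac{\lambda_i}{\lambda_k}-\frac{\lambda_k}{\lambda_i}\Big)\prod_i\frac{d\lambda_i}{\lambda_i}.$$
Moreover,
$$\prod_{i<k}\frac{\lambda_i}{\lambda_k}=\prod_{i<r}\Big(\frac{\lambda_i}{\lambda_{i+1}}\Big)^{i(r-i)}\le\Big(\frac{\lambda_1}{\lambda_r}\Big)^{\lfloor r^2/4\rfloor}.\tag{1}$$
Hence $\{I/2\preceq\Sigma\preceq8\kappa^2I\}$ has measure at most $C\kappa^{\lfloor r^2/4\rfloor}(\ln\kappa)^r$.

Take a maximal family in $\{I\preceq\Sigma\preceq4\kappa^2I\}$ with no two members within a factor $4$. Their factor-$2$ neighborhoods are disjoint, lie in the larger set and have the same positive measure. This proves the first claim.

For the second, $\pi(\Theta_{2\kappa})=C\int\prod_i(2\kappa/\lambda_i)\,d\nu_d$, integrated over $1\le\lambda_i\le2\kappa$. Apply (1) to the $d+1$ numbers $2\kappa,\lambda_1,\dots,\lambda_d$. ∎

## 4 PDP Range Estimation

Section 4.1 proves the lower bound. Sections 4.2 and 4.3 build a selection procedure for both tasks, and Section 4.4 applies it to ranges.

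### 4.1 Lower bound

In the lower bounds, constants depend only on $d$. We may assume that $\kappa$ is large, since the additive constants absorb the other cases.

**Lemma 3.** *Suppose that a bounded or unbounded PDP mechanism succeeds at a task with probability at least $3/4$ throughout $\Theta_\kappa$. Let $\theta$ be random with $\Pr(\theta\in\Theta_\kappa)\ge15/16$. Let $\mathcal A$ be an event of probability at least $15/16$, determined by $\theta$ and the samples. Then some randomized estimator that sees only $x_1,\dots,x_j$ satisfies*
$$\Pr(\mathcal A\text{ and success})\ge e^{-T_j}/2 .$$

*Proof.* For the mechanism itself this probability is at least $\frac34\cdot\frac{15}{16}-\frac1{16}>\frac12$. Run it after setting the other values to zero (bounded), or after deleting the other records (unbounded). Conditionally on $\theta$ and the samples, every output probability is at least $e^{-T_j}$ times what it was. If $j>n$, the extra samples are ignored. ∎

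**The hard distributions.** Fix $0\le k<d$. Put $h=1+4d$ and $s=\kappa/h$, and take $t\in[h,s]$. Let $B=[B_0,B_1]$ be a $(d-k)\times(k+1)$ matrix of independent standard normals, with first column $B_0$. Given $B$ and $t$, draw
$$x=\big(sg,\ sB(1,g)+t\xi\big),\qquad g\sim\mathcal N(0,I_k),\quad\xi\sim\mathcal N(0,I_{d-k}),$$
where $g,\xi$ are independent and $(1,g)$ is a column vector. Then
$$\mu=(0,sB_0),\qquad\Sigma=L\,\mathrm{diag}(s^2I,t^2I)L^\top,\qquad L=\begin{pmatrix}I&0\\B_1&I\end{pmatrix}.$$
By Markov's inequality, $\|B\|_F\le4d$ with probability at least $15/16$. In that case $\|L\|,\|L^{-1}\|\le h$, so $\theta\in\Theta_\kappa$. For any point $\hat x=(s\hat g,\hat z)$,
$$\|\hat x-\mu\|_\Sigma^2=\|\hat g\|^2+t^{-2}\|\hat z-sB(1,\hat g)\|^2.\tag{2}$$

Let $G$ have columns $(1,g_1),\dots,(1,g_j)$. When $j\le k$, let the columns of $U$ be an orthonormal basis for the orthogonal complement of the columns of $G$. Then
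$$BU\text{ is a standard normal matrix, independent of }(BG,x_1,\dots,x_j).\tag{3}$$

For $j=d$ we use the *scale experiment*: $k=d-1$, and $\ln t$ is uniform on $[\ln h,\frac12\ln\kappa]$, independently of $B$. Now $G$ is almost surely invertible. Define the row vectors
$$\zeta=(\xi_1,\dots,\xi_d)G^{-1},\qquad B^*=B+(t/s)\zeta .$$
The last coordinates of the samples form the row $sB^*G$. Thus observing $x_1,\dots,x_d$ is equivalent to observing $(G,B^*)$.

The law of $\zeta$ depends only on $d$, and its first coordinate $\zeta_0$ is almost surely nonzero. Fix $\Gamma=\Gamma(d)\ge2$ such that
$$\mathcal A_{\rm sc}=\{|\zeta_0|\ge2/\Gamma,\ 1+\|\zeta\|\le\Gamma\}$$
has probability at least $15/16$.

**Lemma 4.** *In the scale experiment, every randomized function $\hat t$ of $x_1,\dots,x_d$ satisfies, for all $M\ge2$,*
$$\Pr(\mathcal A_{\rm sc},\ t/M\le\hat t\le Mt)\le C\ln M/\ln\kappa .$$

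*Proof.* Condition on $(G,\xi_1,\dots,\xi_d,t)$. On $\mathcal A_{\rm sc}$, for large $\kappa$, $B^*$ is a standard normal vector shifted by some $v$ with $\|v\|\le1$. Since $\|b-v\|^2\ge\|b\|^2/2-1$, its density is at most $2^{d/2}e^{1/2}$ times that of $\mathcal N(0,2I)$.

At the cost of this factor, replace $B^*$ by an independent $\mathcal N(0,2I)$ vector. Then $\hat t$ is independent of $t$, and the probability is at most $2\ln M/(\frac12\ln\kappa-\ln h)$. ∎

**Theorem 5.** *Fix the budgets and $K\ge1$. If a bounded or unbounded PDP mechanism returns a $K$-range with probability at least $3/4$ for every $\theta\in\Theta_\kappa$, then*
$$T_j\ge\ell_j^{\rm range}-C_d\ln(2K)\qquad(0\le j\le d).$$

*Proof.* Let $j<d$. Take $t=h$, and choose $j\le k<d$ with $(d-k)(k+1-j)=\lfloor(d+1-j)^2/4\rfloor$.

Suppose that one output is a $K$-range for both $B$ and $B'$. Then $\Sigma_B\preceq K^4\Sigma_{B'}$ and $\|\mu_B-\mu_{B'}\|_{\Sigma_{B'}}\le2K^3$. By (2),
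$$\frac{s^2}{t^2}\|B-B'\|_F^2\le\mathbb E_{x\sim\mathcal N(\mu_B,\Sigma_B)}\|x-\mu_{B'}\|_{\Sigma_{B'}}^2\le dK^4+4K^6 .$$
So the matrices for which a given output succeeds form a set of diameter at most $CK^3/\kappa$. By (3), an estimator with $j$ samples succeeds with probability at most $(CK^3/\kappa)^{(d-k)(k+1-j)}$. Apply Lemma 3.

For $j=d$, use the scale experiment, where $\sqrt{\det\Sigma}=s^{d-1}t$. A $K$-range determines $t$ within a factor $K^d$. Lemmas 3 and 4 give $e^{-T_d}\le C\ln(2K)/\ln\kappa$. ∎

### 4.2 Coverage: A Basic Primitive for Both Settings

Fix $\gamma\in(0,1/20]$ and $\beta\in(0,1)$. We use an integer $m\ge d+d/\gamma$ and a number $\eta\in(0,1)$. Lemmas 5–7 hold for any such choices, with constants depending on them. Lemma 8 will choose them in terms of $d,\gamma,\beta$.

For $\theta=(\mu,\Sigma)$, let $E_\theta=\{x:\|x-\mu\|_\Sigma\le1/\eta\}$. A *$\theta$-slab of width $\omega$* is a set
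$$\{x:\ |\langle v,x\rangle-z|\le\omega\sqrt{v^\top\Sigma v}\},\qquad v\ne0,\ z\in\mathbb R.$$
It consists of the points within $\Sigma$-distance $\omega$ of a hyperplane. The width is $\eta$ unless specified.

For a set $J$ of records with values $x_1,\dots,x_j$, let $Y=[x_2-x_1,\dots,x_j-x_1]$ and $\mathrm{vol}(J)=\sqrt{\det Y^\top Y}$. This does not depend on the order. For a singleton it equals $1$.

**Definition 1** (Coverage). A set $J$ of at most $d$ records is *spread* for $\theta$ if its values lie in $E_\theta$ and every nonempty $J'\subseteq J$ has $\mathrm{vol}(J')\ge\eta\lambda_1\cdots\lambda_{|J'|-1}$. The *coverage* of $\theta$ is
$$F_D(\theta)=\min_{A\text{ a }\theta\text{-slab}}\ \ \max_{J\subseteq D\text{ spread for }\theta}\ \varepsilon\big(J\cup D[E_\theta\setminus A]\big).$$

Call a function of $D$ *monotone* if adding a record $u$ increases it by an amount in $[0,\varepsilon_u]$. Changing $x_u$ then changes it by at most $\varepsilon_u$, as one sees by comparing both datasets with the one lacking $u$.

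**Lemma 5.** *The functions $F_D(\theta)$ and $S-T_j+zT$, for $0\le j\le d$ and $0\le z\le1$, are monotone.*

*Proof.* Adding $u$ preserves all the old choices of $J$. Deleting $u$ from a spread set leaves a spread set. This proves the first claim. With $\varepsilon_0=\infty$, the second function increases by $\varepsilon_u-\min(\varepsilon_u,\varepsilon_j)+z\min(\varepsilon_u,\varepsilon_d)\in[0,\varepsilon_u]$. ∎

We measure nonnegative functions $q$ on $\Theta_{2\kappa}$ in one of two ways:
$$\mathcal I^{\rm range}(q)=\int_{\Theta_{2\kappa}}q\,d\pi,\qquad
\mathcal I^{\rm mean}(q)=\int_{\|\mu\|\le2\kappa}\ \sup_{I\preceq\Sigma\preceq4\kappa^2I}\frac{q(\mu,\Sigma)}{\sqrt{\det\Sigma}}\,d\mu .$$
Our functions $q$ take finitely many values, on semialgebraic sets, so these suprema are measurable. Statements about $\mathcal I$ and $\ell_j$ without superscripts apply to both tasks.

Both functionals are increasing, subadditive and positively homogeneous. An affine change of variables gives, for every $\theta$,
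$$\mathcal I(\mathbf 1_{N_K(\theta)})\le C_{d,K}.\tag{4}$$

**Lemma 6.** *For every set $J$ of $j\le d$ records,*
$$\mathcal I(\mathbf 1[J\text{ is spread for }\theta])\le Ce^{(1+\gamma)\ell_j}.$$

*Proof.* For $j<d$, the factor $e^{\gamma\ell_j}$ absorbs powers of $\ln\kappa$. The case $j=0$ follows from Lemma 2 and from $\mathcal I^{\rm mean}(1)\le C\kappa^d$.

Let $j\ge1$, and let $J$ be spread for $\theta$. Let $P$ project onto the orthogonal complement of the columns of $Y$, a space of dimension $r=d+1-j$. We use the fact that $i$ vectors of $\Sigma$-norm at most $C$ span an $i$-dimensional volume at most $C^i\lambda_1\cdots\lambda_i$. The columns of $Y$ have $\Sigma$-norm at most $2/\eta$.

Take $v$ with $\|v\|_\Sigma\le1$, and write $v=Yy+Pv$. Replace column $i$ of $Y$ by $v$. The resulting volume is at least $|y_i|\mathrm{vol}(J)$, by projection onto the columns of $Y$. It is at most $C\lambda_1\cdots\lambda_{j-1}\le C\,\mathrm{vol}(J)$. Thus
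$$\|v\|_\Sigma\le1\quad\Longrightarrow\quad v=Yy+Pv\ \text{ with }\|y\|\le C.\tag{5}$$

*Mean.* Write $\mu-x_1=Yy+z$ with $z=Pz$. Then $\|y\|\le C$ and $\|z\|\le2\kappa/\eta$. Apply the volume bound to $Y$ and to $[Y,\mu-x_1]$. Since every $\lambda_i\ge1$,
$$\mathrm{vol}(J)\max\{1,\|z\|\}\le C\lambda_1\cdots\lambda_j\le C\sqrt{\det\Sigma}.$$
As $d\mu=\mathrm{vol}(J)\,dy\,dz$, the quantity in the lemma is at most
$$C\int_{z\in\mathbb R^r,\ \|z\|\le2\kappa/\eta}\frac{dz}{\max\{1,\|z\|\}} .$$
This is at most $C\kappa^{d-j}$ for $j<d$, and at most $C\ln\kappa$ for $j=d$.

*Range.* Put $\Sigma_\perp=P\Sigma P$ and $\Sigma^\circ=YY^\top+\Sigma_\perp$. On the image of $P$, the eigenvalues of $\Sigma_\perp$ lie in $[1,4\kappa^2]$, and its unit ellipsoid is $\{Pv:\|v\|_\Sigma\le1\}$. For $z$ in that image,
$$\|Yy+z\|_{\Sigma^\circ}^2=\|y\|^2+\|z\|_{\Sigma_\perp}^2 .$$
By (5), $\|v\|_\Sigma\le1$ implies both $\|v\|_{\Sigma^\circ}\le C$ and $\|Pv\|_\Sigma\le C$. The latter, with $\|Yy\|_\Sigma\le C\|y\|$, gives $\|\cdot\|_\Sigma\le C\|\cdot\|_{\Sigma^\circ}$. Hence $\theta\in N_C(x_1,\Sigma^\circ)$.

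Round $\Sigma_\perp$ using Lemma 2. All the relevant $\theta$ then lie in $C\kappa^{\lfloor r^2/4\rfloor}(\ln\kappa)^r$ sets of the form $N_C(\cdot)$. Now apply (4). ∎

For the analysis, call the first $m$ records the *head* and the others the *tail*, breaking ties between budgets by index. A set of records is *light* if it contains no head record and has budget at most $\gamma T$. Call $\theta$ *pinned* if there is no $\theta$-slab $A$ for which $D[E_\theta\setminus A]$ is light. Define
$$f_D=S-2\gamma T,\qquad R_D=e^{f_D}+\sum_{j=0}^d\exp\big(S-T_j+2\gamma T+(1+\gamma)\ell_j\big).$$
These depend only on the budgets. By Lemma 5, $f_D$ and $\ln R_D$ are monotone.

**Lemma 7.** *For every dataset, each unpinned $\theta$ has $F_D(\theta)\le f_D$. Moreover, for a constant $C_0$,*
$$\mathcal I\big(e^{\min\{F_D,f_D\}}\big)\le C_0R_D .$$

*Proof.* *Unpinned parameters.* Each tail budget is at most $T/(m-d)$. The tail records of a spread set therefore have total budget at most $\gamma T$. Using a slab that leaves a light set, we get
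$$F_D(\theta)\le2\gamma T+\max\{\varepsilon(J):\ J\text{ is in the head and spread for }\theta\}.$$
Since $\varepsilon(J)\le S-T_{|J|}\le S-T$, the right side is at most $f_D$. There are at most $2^m$ choices of $J$. Summing Lemma 6 over them bounds the contribution of unpinned parameters by $CR_D$.

*Pinned parameters.* Give each head record mass $p(u)=1/m$, and each tail record mass $p(u)=\varepsilon_u/T$. If $T=0$, there is no tail. The total mass is at most $2$, and every set that is not light has mass at least $1/m$.

Call $(u_0,\dots,u_d)$ a *frame* for $\theta$ if its values lie in $E_\theta$ and each value after the first has $\Sigma$-distance at least $\eta$ from the affine hull of its predecessors. Any $d$ points lie in a hyperplane. So for pinned $\theta$, the valid choices at each step of building a frame have mass at least $1/m$. Therefore
$$\mathbf 1[\theta\text{ pinned}]\le m^{d+1}\sum_{u_0,\dots,u_d}\ \prod_ip(u_i)\ \mathbf 1[(u_0,\dots,u_d)\text{ is a frame for }\theta].$$

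For a frame, let $Y$ have columns $x_{u_i}-x_{u_0}$. The matrix $\Sigma^{-1/2}Y$ has columns of norm at most $2/\eta$ and absolute determinant at least $\eta^d$. Its singular values thus lie in $[1/C,C]$, which gives $\theta\in N_C(x_{u_0},YY^\top)$. By (4) and subadditivity, $\mathcal I(\mathbf 1[\text{pinned}])\le C$. Pinned parameters contribute at most $Ce^{f_D}$. ∎

Lemma 7 holds for all datasets, which is what privacy requires. Accuracy uses the next lemma.

**Lemma 8.** *There are $m,\eta,K$, depending only on $d,\gamma,\beta$, with the following property. For any budgets and any true parameter $\theta_*=(\mu_*,\Sigma_*)$, with probability at least $1-\beta/2$:*

*(a) $F_D(\theta)\ge S-\gamma T$ on the set $\mathcal G=\{(\mu,\Sigma):\|\mu-\mu_*\|_{\Sigma_*}\le1,\ \Sigma_*\preceq\Sigma\preceq4\Sigma_*\}$;*

*(b) every pinned $\theta$ belongs to $N_K(\theta_*)$.*

*Proof.* The squares of the tail budgets sum to at most $T^2/(m-d)$. By Lemma 1 we can choose $m\ge d+d/\gamma$ so that, with probability at least $1-\beta/8$, the tail budget in every halfspace is within $\gamma T/8$ of its expectation. A $\theta_*$-slab of width $\rho$ has probability at most $\rho$. For $\rho\le\gamma/4$, every such slab then holds tail budget at most $\gamma T/2$.

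Next choose $\rho\le\gamma/4$ so that each of the following has probability at least $1-\beta/8$.

1. The ellipsoid $E_*=\{x:\|x-\mu_*\|_{\Sigma_*}\le1/\rho\}$ contains all head values and misses budget at most $\gamma T/2$.
2. No $\theta_*$-slab of width $\rho$ contains $d+1$ head values.
3. Every set $J$ of $1\le j\le d$ head records has $\mathrm{vol}(J)\ge\rho\lambda^*_1\cdots\lambda^*_{j-1}$.

This choice is uniform in $\theta_*$ and the budgets. Item 1 follows from a union bound and Markov's inequality. For item 2, the standardized head consists of at most $m$ standard normal points, almost surely in general position. For item 3, project onto the top $j-1$ eigenvectors of $\Sigma_*$. The projected volume is $\lambda_1^*\cdots\lambda_{j-1}^*$ times an almost surely positive variable whose law depends only on $j$.

Set $\eta=\rho/2^d$ and $K=2/(\eta^2\rho)$, and assume all four events.

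For (a), let $\theta\in\mathcal G$. Then $E_*\subseteq E_\theta$, and each $\theta$-slab $A$ lies in a $\theta_*$-slab of width $\rho$. By items 1–3 and $\lambda_i\le2\lambda_i^*$, the head records in $A$ form a spread set $J$. The set $J\cup D[E_\theta\setminus A]$ misses only tail records in $A$ and records outside $E_*$. Their total budget is at most $\gamma T$.

For (b), let $\theta$ be pinned. For $v\neq0$ put $\chi(v)=(v^\top\Sigma v/v^\top\Sigma_*v)^{1/2}$.

- If $\chi(v)\ge1/(\eta\rho)$, some $\theta$-slab contains $E_*$. It leaves a light set, a contradiction.
- If $\chi(v)\le\eta\rho$, then $E_\theta$ lies in a $\theta_*$-slab of width $\rho$. It holds at most $d$ head values, and some $\theta$-slab contains them all. This again leaves a light set.

So $\eta\rho<\chi(v)<1/(\eta\rho)$ for all $v$. Finally, $E_\theta$ meets $E_*$, since otherwise $D[E_\theta]$ is light. Hence $\|\mu-\mu_*\|_{\Sigma_*}\le1/\rho+1/(\eta^2\rho)\le K$. ∎

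### 4.3 PDP Selection

The procedure takes a *fine score* $H_D(\mu)\ge0$. We require that it change by at most $\gamma\varepsilon_u$ between neighbors of either kind.

> **Algorithm 1: Select**
>
> **Input:** $D$, $\kappa$, the task, and a fine score $H_D$.
>
> 1. For $\theta=(\mu,\Sigma)\in\Theta_{2\kappa}$, set $a_D(\theta)=\min\{F_D(\theta),f_D\}$ and $b_D(\theta)=\min\{\gamma(F_D(\theta)-f_D)_+,\ H_D(\mu)\}$.
> 2. Set $q_D=e^{a_D+b_D}$, $Z_D=\mathcal I(q_D)$ and $\Lambda_D=C_0R_D/\gamma$.
> 3. With probability $\Lambda_D/(Z_D+\Lambda_D)$, return the failure symbol $\perp$.
> 4. Otherwise, for a range, draw $\theta$ from $q_D\,d\pi/Z_D$. For a mean, draw $\mu$ with density $Z_D^{-1}\sup_\Sigma q_D(\mu,\Sigma)/\sqrt{\det\Sigma}$.

**Lemma 9.** *Algorithm 1 satisfies both bounded and unbounded PDP with budgets $(1+3\gamma)\varepsilon_u$.*

*Proof.* Write $\varepsilon=\varepsilon_u$. The function $a_D$ is monotone. Between neighbors of either kind, $F_D-f_D$ changes by at most $\varepsilon$, so $b_D$ changes by at most $\gamma\varepsilon$.

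Adding $u$ multiplies every unnormalized output weight, including $\Lambda_D$, by a factor in $[e^{-\gamma\varepsilon},e^{(1+\gamma)\varepsilon}]$. The same holds for their total. The privacy loss is thus at most $(1+2\gamma)\varepsilon$.

Now let $D,D'$ be bounded neighbors. They have the same $f$ and $\Lambda$. We claim that, pointwise,
$$q_{D'}\le e^{\gamma\varepsilon}\big(q_D+\varepsilon e^{a_{D'}}\big).$$
Where $b_D>0$, we have $a_D=f\ge a_{D'}$, so $q_{D'}\le e^{\gamma\varepsilon}q_D$. Where $b_D=0$, we have $q_{D'}\le e^{\gamma\varepsilon}e^{a_{D'}}$ and $q_D=e^{a_D}\ge(1-\varepsilon)e^{a_{D'}}$. This proves the claim.

Lemma 7 gives $\mathcal I(e^{a_{D'}})\le\gamma\Lambda$. Applying $\mathcal I$ to the claim,
$$Z_{D'}+\Lambda\le e^{\gamma\varepsilon}\big(Z_D+(1+\gamma\varepsilon)\Lambda\big)\le e^{2\gamma\varepsilon}(Z_D+\Lambda).$$
The same holds with $D$ and $D'$ exchanged. Unnormalized weights change by a factor at most $e^{(1+\gamma)\varepsilon}$, so the loss is at most $(1+3\gamma)\varepsilon$. ∎

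Given $\tau\in(0,1]$, we take $\gamma=\tau/20$ and run Algorithm 1 after dividing all budgets by $1+3\gamma$. It is then PDP for the original budgets. In the accuracy proofs, all quantities refer to the divided budgets.

If the original budgets satisfy $T_j\ge(1+\tau)\ell_j$, the divided ones satisfy $(1-4\gamma)T_j\ge(1+\gamma)\ell_j$. Since $T_j\ge T$, every exponent in $R_D$ is then at most $f_D$. By Lemma 7, $b_D=0$ at unpinned parameters, and
$$\Lambda_D+\mathcal I(q_D\mathbf 1[\text{unpinned}])\le Ce^{f_D}.\tag{6}$$

### 4.4 The Range Estimator

**Theorem 6.** *For $d\ge1$, $\tau\in(0,1]$ and $\beta\in(0,1)$, there are constants $K,C$ with the following property. For every $\kappa\ge3$, there is a mechanism that satisfies both bounded and unbounded PDP and, for every $\theta_*\in\Theta_\kappa$, returns a $K$-range with probability at least $1-\beta$ whenever*
$$T_j\ge(1+\tau)\ell_j^{\rm range}\quad(0\le j\le d),\qquad T_d\ge C .$$

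*Proof.* Use the fine score $H_D=\gamma^2T$, and condition on the event of Lemma 8. The set $\mathcal G$ lies in $\Theta_{2\kappa}$, and $\pi(\mathcal G)$ is a positive constant by affine invariance. On $\mathcal G$ we have $q_D=e^{f_D+\gamma^2T}$. Hence $Z_D\ge ce^{f_D+\gamma^2T}$.

Every pinned output is a $K$-range. By (6), the conditional failure probability is at most $Ce^{-\gamma^2T}$. This is at most $\beta/2$ once $T$ exceeds a constant. ∎

## 5 PDP Mean Estimation

### 5.1 Lower bound

A single sample is typically within constant Mahalanobis distance of the mean. The conditions with $j\ge1$ can therefore only apply below some constant error.

**Theorem 7.** *For every $d$ there are $\alpha_d,C_d>0$ with the following property. Fix the budgets. If a bounded or unbounded PDP mechanism achieves $\|\hat\mu-\mu\|_\Sigma\le\alpha_d$ with probability at least $3/4$ throughout $\Theta_\kappa$, then*
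$$T_j\ge\ell_j^{\rm mean}-C_d\qquad(0\le j\le d).$$

*Proof.* Use the distributions of Section 4.1, and write the output as $(s\hat g,\hat z)$. By (2), success implies
$$\|\hat g\|\le\alpha_d,\qquad\|\hat z-sB(1,\hat g)\|\le t\alpha_d.\tag{7}$$

Let $j<d$, and take $k=j$ and $t=h$. Now $U$ is a single unit vector. Its first coordinate $U_0$ is almost surely nonzero, because $g_1,\dots,g_j$ span $\mathbb R^j$. Choose $\alpha_d\le\Gamma^{-2}$ so that $\mathcal A=\{|U_0|\ge2\alpha_d\}$ has probability at least $15/16$ for every $j<d$.

Consider an estimator with $j$ samples. Condition on its samples, its output and $BG$. Then $B(1,\hat g)$ is a fixed vector plus $\langle U,(1,\hat g)\rangle BU$, and $BU\sim\mathcal N(0,I_{d-j})$ by (3).

On $\mathcal A$, the first inequality in (7) gives $|\langle U,(1,\hat g)\rangle|\ge\alpha_d$. The second then confines $BU$ to a ball of radius $t/s=h^2/\kappa$. So $\Pr(\mathcal A\text{ and success})\le C\kappa^{-(d-j)}$, and Lemma 3 applies.

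For $j=d$, use the scale experiment. The number $\hat t=|\hat z-sB^*(1,\hat g)|$ can be computed from the $d$ samples and the output. On $\mathcal A_{\rm sc}$, (7) gives
$$\big|\hat t/t-|\zeta_0|\big|\le\alpha_d(1+\|\zeta\|)\le1/\Gamma .$$
Thus $t/\Gamma\le\hat t\le\Gamma t$. Lemmas 3 and 4 give $e^{-T_d}\le C/\ln\kappa$. ∎

### 5.2 The Mean Estimator

**Theorem 8.** *For $d\ge1$, $\tau\in(0,1]$ and $\beta\in(0,1)$, there is a constant $C$ with the following property. For every $\kappa\ge3$ and $\alpha\in(0,1]$, there is a mechanism that satisfies both bounded and unbounded PDP and, for every $\theta_*\in\Theta_\kappa$, achieves $\|\hat\mu-\mu_*\|_{\Sigma_*}\le\alpha$ with probability at least $1-\beta$ whenever*
$$T_j\ge(1+\tau)\ell_j^{\rm mean}\quad(0\le j\le d),\qquad\sum_i\min\{\alpha\varepsilon_i,\alpha^2\}\ge C .$$
*The last condition holds if $\alpha$ is at least a sufficiently large constant multiple of $\alpha^*$.*

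*Proof.* For the last sentence, let $j$ count the budgets exceeding $\alpha$. The sum equals $\alpha T_j+\alpha^2j$, and $\alpha T_j+\alpha\sqrt j\ge\alpha/\alpha^*$.

Set $w_u=\frac{\gamma^2}2\min\{\varepsilon_u,\alpha\}$. As the fine score, use the weighted Tukey depth
$$H_D(\mu)=\min_{v\ne0}\sum_{u:\ \langle v,x_u-\mu\rangle\ge0}w_u .$$
It changes by at most $w_u\le\gamma\varepsilon_u$ between neighbors, so Lemma 9 applies.

Let $W=\sum_uw_u$ and $Q=\alpha W$. By hypothesis, $Q$ exceeds any constant we choose. Since $Q\le W\le\frac{\gamma^2}2(d+T)$, we may assume that $T\ge d$. Then $H_D\le W\le\gamma^2T$.

*The depth.* Put $\Delta=\|\mu-\mu_*\|_{\Sigma_*}$. The smallest probability of a halfspace whose boundary passes through $\mu$ is $\Phi(-\Delta)$, where $\Phi$ is the standard normal distribution function. We have $\|w\|_2^2\le Q$. For large $Q$, Lemma 1 therefore shows that, with probability at least $1-\beta/4$,
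$$|H_D(\mu)-W\Phi(-\Delta)|\le Q/60\qquad\text{for all }\mu.$$
Condition on this event and on that of Lemma 8.

Let $H_0=W/2-7Q/60$, so $H_0\ge W/3$. From $\frac12-\frac25\Delta\le\Phi(-\Delta)\le\frac12-\frac13\min\{\Delta,1\}$, we obtain
$$H_D(\mu)\ge H_0\ \ \text{if }\Delta\le\alpha/4,\qquad H_D(\mu)\le H_0-\tfrac W5\min\{\Delta,1\}\ \ \text{if }\Delta\ge\alpha.\tag{8}$$

*Accurate outputs.* On $\mathcal G$ we have $\gamma(F_D-f_D)\ge\gamma^2T\ge H_D$, so $q_D=e^{f_D+H_D}$. Take $\Sigma=\Sigma_*$ and integrate over $\Delta\le\alpha/4$. This gives
$$Z_D\ge c\,\alpha^de^{f_D+H_0}.$$

*Inaccurate outputs.* A pinned parameter has $\Delta\le K$ and $\sqrt{\det\Sigma}\ge K^{-d}\sqrt{\det\Sigma_*}$. By (8),
$$\mathcal I(q_D\mathbf 1[\text{pinned},\ \Delta\ge\alpha])\le K^de^{f_D+H_0}\int_{\mathbb R^d}e^{-W\|z\|/(5K)}dz\le CW^{-d}e^{f_D+H_0}.$$
Add (6) and divide by $Z_D$. The conditional failure probability is at most
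$$C\alpha^{-d}\big(W^{-d}+e^{-W/3}\big)\le CQ^{-d}.$$
This is at most $\beta/4$ for large $Q$. ∎

We can now separate mean estimation from clipping.

**Corollary 9.** *Let $d\ge3$, let $\kappa$ be sufficiently large, and take $n=\lceil1.1d\ln\kappa\rceil+d$ users of budget $1$. Under either definition of PDP, with success probability $3/4$ throughout $\Theta_\kappa$:*

*(a) the mean can be estimated to Mahalanobis error $C_d/\sqrt n$;*

*(b) for some $c_d>0$, no mechanism can release a region that has probability at least $1/2$ and lies in $\{x:\|x-\mu\|_\Sigma\le\kappa^{c_d}\}$.*

*Proof.* Part (a) is Theorem 8 with $\tau=0.1$.

For (b), put $K=\kappa^{c_d}$ and standardize the Gaussian. The region has volume at least $1/2$ and lies in a ball of radius $K$. The uniform distribution on it has one-dimensional marginal densities at most $2(2K)^{d-1}$. Its standard deviation in each direction thus lies in $[cK^{1-d},K]$. So its mean and covariance form a $CK^d$-range.

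Since $\lfloor(d+1)^2/4\rfloor\ge5d/4$, Theorem 5 gives $n\ge(5d/4-Cc_d)\ln\kappa-C$. This is false for small $c_d$ and large $\kappa$. ∎

### 5.3 Estimation Without a Known Range Parameter

The estimators of Dong and Ge take no bounds on $\mu$ or $\sigma$ as input. Ours can do the same. Dividing the data by $\sqrt\kappa$ maps $\Theta_\kappa$ onto
$$\tilde\Theta_\kappa=\{(\mu,\Sigma):\ \|\mu\|\le\sqrt\kappa,\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$
All the preceding results therefore hold for these classes. They increase with $\kappa$ and exhaust the nondegenerate Gaussians.

**Corollary 10.** *On $\tilde\Theta_\kappa$, Theorems 6 and 8 hold with mechanisms that do not depend on $\kappa$, if the threshold conditions are strengthened to $T_j\ge(1+\tau)\ell_j+C$ for a constant $C=C(d,\tau,\beta)$.*

*Proof.* Each $T_j$ changes by at most $\varepsilon_u$ between neighbors. Release $T_0,\dots,T_d$ with independent Laplace noise of scale $4(d+1)/\tau$. This uses a fraction $\tau/4$ of each budget. After subtracting a constant, the results satisfy $T_j-C\le\hat T_j\le T_j$ for all $j$ with probability at least $1-\beta/2$.

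Let $\hat\kappa\ge3$ be the largest value with $\hat T_j\ge(1+\tau)\ell_j(\hat\kappa)$ for all $j$, and return $\perp$ if there is none. This choice is independent of the data values. On the event above, $\hat\kappa\ge\kappa$, so the true parameter lies in $\tilde\Theta_{\hat\kappa}$.

Run the estimator for $\tilde\Theta_{\hat\kappa}$ with the remaining budgets, slack $\tau/4$ and failure probability $\beta/2$. Its threshold conditions hold because $(1-\tau/4)(1+\tau)\ge1+\tau/4$. Its other condition holds after enlarging the constant. Privacy follows by composition. ∎
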